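# Adaptive Combinatorial Maximization: From One Prior to All Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive submodularity is defined with respect to a prior, and the known guarantees for it degrade on realizations that this prior considers unlikely. We show that for monotone utilities determined by the observations, adaptive submodularity under a single prior yields guarantees on every realization, with no dependence on the prior's probabilities. First, we analyze a threshold policy that selects elements in a random order. It is within a polylogarithmic factor of the optimal worst-case coverage cost. Under a cardinality constraint, it obtains nearly a $1-1/e$ fraction of the optimal worst-case utility, up to an additive term. The exact greedy policy can lose a polynomial factor in both objectives. Second, when the support of the prior is given explicitly, we obtain a logarithmic approximation for minimum cost coverage under any other prior and in the worst case. This guarantee extends to near-submodular utilities, for which approximate greedy policies fail however the prior is modified.

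**Keywords:** Adaptive submodularity, minimum cost coverage, worst-case guarantees, non-greedy policies

## 1. Introduction

In adaptive combinatorial maximization, a policy selects elements one at a time and sees the hidden state of each selected element. Its goal is to collect a high utility within a budget, or to reach the maximal utility with few selections. Active learning is a central example, in which elements are unlabeled points and states are labels.

Golovin and Krause (2011) showed that greedy policies are nearly optimal for these objectives if the utility is *adaptive submodular* with respect to a prior over the states. This condition constrains only expected gains. On an unlikely realization, the utility can be far from submodular, and the posterior can mislead the policy for a long time. Accordingly, their guarantee for the worst-case coverage cost has a factor of $\ln(1/p_{\min})$, where $p_{\min}$ is the smallest probability in the prior. This factor can be arbitrarily large even if there are few realizations.

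The usual remedy is to raise the small probabilities and be greedy with respect to the modified prior. Weitzman and Sabato (2024) analyzed this remedy for general utilities, in terms of the adaptive submodularity ratio under the *modified* prior. For the standard active learning utility, that ratio is one. In general, the modification can destroy it. Weitzman and Sabato also introduced the maximal gain ratio, which shows that a policy can select out of the greedy order and keep its guarantees. They asked which properties of a policy lead to which approximations.

In this work, we remove the dependence on $p_{\min}$ while assuming submodularity only under the original prior. Selecting out of order is what makes this possible. Our contributions are the following:

- Worst-case guarantees, for both objectives, for a threshold policy that selects in a random order and needs only the expected marginal gains.
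- A logarithmic approximation for minimum cost coverage under any set of priors, including the worst case, which also supports near-submodular utilities.
- Examples showing that greedy policies cannot obtain these guarantees.
- Lower bounds showing that the utility must be observable, and that efficient policies cannot avoid a dependence on the number of realizations.

Table 1 compares the coverage guarantees.

| | Assumption | Cost | Approximation factor |
|---|---|---|---|
| GK11 | adaptive submodular under $p$ | worst case | $O(\log\frac{Q}{\eta\, p_{\min}})$ |
| GB10 | submodular on every realization | worst case | $O(\log\frac{mQ}{\eta})$ |
| NKN20 | submodular on every realization | any one prior | $O(\log\frac{mQ}{\eta})$ |
| WS24 | ratio $\gamma'$ under the modified prior | average under $p$ | $O(\frac1{\gamma'}\log\frac{nQ}{\eta})$ |
| **This work** | ratio $\gamma$ under $p$ | worst case, or any priors | $O(\frac1\gamma\log\frac{mQ}{\eta})$ |

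*Table 1: There are $n$ elements and $m$ realizations, and $Q/\eta$ is the relative range of the utility. GK11: Golovin and Krause (2011). GB10: Guillory and Bilmes (2010). NKN20: Navidi et al. (2020). WS24: Weitzman and Sabato (2024), for a greedy policy.*

**Paper structure.** Section 2 discusses related work, and Section 3 gives definitions. Section 4 states the main results. Section 5 analyzes the random-order policy, and Section 6 proves the logarithmic guarantee. Section 7 gives the lower bounds, with one proof deferred to Appendix A. Section 8 concludes.

## 2. Related Work

Previous worst-case guarantees that avoid $p_{\min}$ assume diminishing returns beyond the expectation. Guillory and Bilmes (2010) and Cuong et al. (2014) assume submodularity on each realization. Tang (2022) and Yuan and Tang (2023) assume it for worst-case gains. Grammel et al. (2016) and Navidi et al. (2020) handle arbitrary explicit priors, again with submodularity on each realization. Adaptive submodularity does not imply these assumptions. Rounding up small probabilities originates in the work of Kosaraju et al. (1999) on decision trees.

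Our proofs use several known ideas. Decreasing thresholds are due to Badanidiyuru and Vondrák (2014). Esfandiari et al. (2021) selected random high-gain elements in order to reduce the number of adaptive rounds. Lemma 5 combines Occam's razor (Blumer et al., 1987) with a logarithmic potential of the kind used by Xie et al. (2023). Section 6 uses the covering inequalities of Wolsey (1982), the splitting of pairs of hypotheses (Dasgupta, 2005; Golovin et al., 2010), weighted nets (Brönnimann and Goodrich, 1995), and the round-or-cut method (Carr et al., 2000).

## 3. Preliminaries

### 3.1 Definitions and Notation

Let $V$ be a set of $n$ elements, and let $Y$ be a finite set of states. A *realization* is a map $\phi:V\to Y$. Let $p$ be a prior over realizations, with support $\Phi$ of size $m$. A *partial realization* $\psi$ is a restriction $\phi|_S$ of some $\phi\in\Phi$ to a set $S\subseteq V$. We write $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Denote
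$$D(\phi,\phi'):=\{v\in V:\phi(v)\ne\phi'(v)\}.$$

A *utility function* assigns a value $f(\psi)\ge0$ to each partial realization, with $f(\psi)\le f(\psi')$ whenever $\psi\subseteq\psi'$. Thus, the utility is monotone and *observable*.

A policy $\pi$, which may be randomized, selects a set $E(\pi,\phi)$ under the realization $\phi$. Denote $c(\pi,\phi):=\mathbb E|E(\pi,\phi)|$, where $\phi$ is fixed and the expectation is over the randomness of $\pi$. For non-negative weights $q$ on $\Phi$, let
$$c_{\rm avg}(\pi,q):=\sum_{\phi}q(\phi)c(\pi,\phi),\qquad c_{\rm wc}(\pi):=\max_\phi c(\pi,\phi),\qquad f_{\rm wc}(\pi):=\min_\phi\mathbb E f(\phi|_{E(\pi,\phi)}).$$

For $\psi$ with domain $S$, the *expected marginal gain* of $v$ is
$$\Delta(v\mid\psi):=\mathbb E_{\phi\sim p}\big[f(\phi|_{S\cup\{v\}})-f(\psi)\mid \psi\subseteq\phi\big].$$
The gain $\Delta(\pi\mid\psi)$ of a policy is defined by replacing $\{v\}$ with $E(\pi,\phi)$. Denote $M(\psi):=\max_v\Delta(v\mid\psi)$.

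### 3.2 Properties of utility functions and policies

The utility is *adaptive submodular* if $\Delta(v\mid\psi)\ge\Delta(v\mid\psi')$ whenever $\psi\subseteq\psi'$. Its *adaptive submodularity ratio* (Fujii and Sakaue, 2019) is at least $\gamma\in(0,1]$ if, for all $\psi$ and $\pi$,
$$\gamma\,\Delta(\pi\mid\psi)\le\sum_{v\in V}\mathbb P[v\in E(\pi,\phi)\mid\psi\subseteq\phi]\;\Delta(v\mid\psi).\tag{1}$$
An adaptive submodular utility satisfies (1) with $\gamma=1$, because an element $v$ has a gain of at most $\Delta(v\mid\psi)$ when $\pi$ selects it. A policy is *$\alpha$-approximate greedy* if, after observing $\psi$, it selects only elements with a gain of at least $M(\psi)/\alpha$.

For the coverage objective, we assume the *discrete covering property* with parameters $Q,\eta$. That is, $f(\phi)=Q$ for every $\phi\in\Phi$, and $f(\psi)<Q$ implies $f(\psi)\le Q-\eta$. We also assume $f(\emptyset)<Q$. Denote the residual by $r(\psi):=Q-f(\psi)$. A policy is *covering* if it always terminates with utility $Q$.

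Golovin and Krause allow a utility $f(S,\phi)$ that depends on unobserved states. Their strongly adaptive monotone, self-certifying instances fit our definitions: replace the utility with its conditional expectation given the observations. This changes neither the gains nor the covering policies.

### 3.3 Previous approximation guarantees

Suppose that $f$ is adaptive submodular. For the average coverage cost under $p$ itself, the greedy policy has an approximation factor of $4(1+\ln(Q/\eta))$ (Al-Thani et al., 2022). For the worst case, Golovin and Krause (2011) proved that an $\alpha$-approximate greedy policy $\pi$ and a deterministic covering policy $\pi^*$ satisfy
$$c_{\rm wc}(\pi)\le\alpha\Big(1+\ln\frac{Q}{\eta\,p_{\min}}\Big)c_{\rm wc}(\pi^*).\tag{2}$$
Weitzman and Sabato (2024) considered the modified prior $p'\propto\max\{p,1/m^2\}$. For a policy that is greedy under $p'$, they obtained the factor in Table 1, where $\gamma'$ is the adaptive submodularity ratio under $p'$.

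## 4. Main results

Our first two guarantees concern the *random-order threshold policy*, defined in Section 5. It has a parameter $\epsilon\in(0,1)$ and makes a polynomial number of gain evaluations, even if $\Phi$ is too large to list. It is $1/(1-\epsilon)$-approximate greedy, so the known average-case guarantees for such policies also hold for it. Denote
$$\Lambda:=(2+\ln m)(1+2\ln n).$$

We start with maximization under a cardinality constraint.

**Theorem 1.** *Let $f$ be adaptive submodular with respect to $p$, and suppose that a single observation never increases $f$ by more than $G$. Let $\pi$ be the random-order threshold policy with parameter $\epsilon$, stopped after $l$ selections. For any $k\ge1$ and any policy $\pi^*$ with $c_{\rm wc}(\pi^*)\le k$,*
$$f_{\rm wc}(\pi)\ge\big(1-e^{-(1-\epsilon)l/k}\big)f_{\rm wc}(\pi^*)-G\Big(1+\Lambda\big(1+\tfrac{\ln k}{\epsilon}\big)\Big).$$

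For a fixed $\epsilon$, the additive term is the value of polylogarithmically many observations. When this term is negligible and $l=k$, the factor is arbitrarily close to $1-1/e$. This is the best efficient factor even for a single realization (Feige, 1998).

The next guarantee removes $p_{\min}$ from (2).

**Theorem 2.** *Let $f$ be adaptive submodular with respect to $p$, and have the discrete covering property. The random-order threshold policy $\pi$ with $\epsilon=1/2$ is covering. For any covering policy $\pi^*$ with $c_{\rm wc}(\pi^*)=k$,*
$$c_{\rm wc}(\pi)\le 2k\,(1+\Lambda)\Big(1+\log_2\frac{kQ}{\eta}\Big).$$

If $\Phi$ is listed explicitly, we obtain a single logarithm, for more utilities and more objectives. For a finite set $\mathcal Q$ of non-negative weight vectors on $\Phi$, denote $c_{\mathcal Q}(\pi):=\max_{q\in\mathcal Q}c_{\rm avg}(\pi,q)$.

**Theorem 3.** *Let $f$ have the discrete covering property and an adaptive submodularity ratio of at least $\gamma$ with respect to $p$. Given $\Phi,p,\gamma,\mathcal Q$ and an evaluation oracle for $f$, one can construct a deterministic covering policy $\pi$ such that for every covering policy $\pi^*$,*
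$$c_{\mathcal Q}(\pi)\le O\Big(\frac1\gamma\Big(1+\ln\frac{mQ}{\eta}\Big)\Big)\cdot c_{\mathcal Q}(\pi^*).$$
*The construction takes time polynomial in the size of the input and the bit length of the values of $f$.*

The weights in $\mathcal Q$ need not be related to $p$. A single prior gives the average cost under that prior, and the set of point masses gives the worst-case cost. Scaled point masses give a separate budget for each realization. Thus, $p$ serves only as a witness that the instance is tractable. For $\gamma=1$, the factor is optimal up to a constant as a function of $mQ/\eta$, by the hardness of set cover (Feige, 1998).

For the active learning utility of Golovin and Krause, $\eta$ itself equals $p_{\min}$. In that case, one can apply Theorem 3 to the utility defined by the uniform prior, and put the true prior in $\mathcal Q$. This recovers the known $O(\log m)$ factor.

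## 5. The Random-Order Threshold Policy

**Definition 4 (random-order threshold policy).** *The policy works in passes. Let $\psi$ be the observations at the start of a pass. If $M(\psi)=0$, the policy terminates. Otherwise, it sets $\tau:=(1-\epsilon)M(\psi)$. As long as some element has a current gain of at least $\tau$, it selects one such element uniformly at random. It then starts a new pass.*

By adaptive submodularity, the set of candidates only shrinks during a pass. We show that, as a result, every realization that is still consistent agrees with the true one on most of the candidates. The posterior is then accurate on most candidates, whichever consistent realizations it favors.

**Lemma 5.** *Let $\mathcal D$ be a family of at most $m$ subsets of $V$. Consider a process that, based on its past, either stops or draws $v_t$ uniformly from a non-empty set $L_t\subseteq V$, where $L_{t+1}\subseteq L_t\setminus\{v_t\}$. Let*
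$$\delta_t:=\max\Big\{\frac{|D\cap L_t|}{|L_t|}: D\in\mathcal D,\ v_1,\dots,v_{t-1}\notin D\Big\},$$
*where an empty maximum is zero. Then $\mathbb E\sum_t\delta_t\le\Lambda$.*

**Proof.** Fix $D\in\mathcal D$, and let $h_t:=|D\cap L_t|/|L_t|$. Define
$$Z_t:=\mathbb 1[v_1,\dots,v_t\notin D]\cdot\exp\Big(\sum_{s\le t}h_s\Big),$$
and keep $Z_t$ constant after the process stops. Since $(1-h)e^h\le1$, this is a non-negative supermartingale with $Z_0=1$. By Ville's inequality, $B_D:=\ln\max_tZ_t$ satisfies $\mathbb P[B_D\ge a]\le e^{-a}$. Hence, $B:=\max_DB_D$ satisfies
$$\mathbb EB\le\int_0^\infty\min\{1,me^{-a}\}\,da=1+\ln m.$$

Let $H_t:=\sum_{s\le t}1/|L_s|$, and suppose that $v_1,\dots,v_{t-1}\notin D$. Since $L_t\subseteq L_s$ for $s\le t$,
$$|D\cap L_t|\cdot H_t\le\sum_{s\le t}h_s\le B+1.$$
Therefore, $\delta_t\le(B+1)(H_t-H_{t-1})/H_t$. The process has $T\le n$ rounds, so $H_1\ge1/n$ and $H_T\le n$. It follows that
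$$\sum_t\delta_t\le(B+1)\Big(1+\ln\frac{H_T}{H_1}\Big)\le(B+1)(1+2\ln n).$$
Taking the expectation proves the claim. ∎

We now relate the expected gain to the true gain. For $\phi\in\Phi$ and $S\subseteq V$, denote the posterior probability of a wrong state by
$$d_{\phi,S}(v):=\mathbb P_{\phi'\sim p}\big[\phi'(v)\ne\phi(v)\ \big|\ \phi'|_S=\phi|_S\big].$$
Suppose that no single observation after $\phi|_S$ increases $f$ by more than $b$. Separating the state $\phi(v)$ from the other states gives
$$\Delta(v\mid\phi|_S)\le f(\phi|_{S\cup\{v\}})-f(\phi|_S)+b\cdot d_{\phi,S}(v).\tag{3}$$

Fix the true realization $\phi$. Apply Lemma 5 to one pass, conditioned on the history before it, with $\mathcal D=\{D(\phi,\phi'):\phi'\in\Phi\}$. The average of $d_{\phi,S}$ over $L_t$ equals the posterior mean of $|D(\phi,\phi')\cap L_t|/|L_t|$, so it is at most $\delta_t$. By (3), the true gain $g_t$ of round $t$ satisfies
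$$\mathbb E[g_t\mid\text{past}]\ge\tau-b\,\delta_t.\tag{4}$$

In addition, if $c_{\rm wc}(\pi^*)\le k$, then monotonicity and (1) with $\gamma=1$ give, for every $\psi$,
$$f_{\rm wc}(\pi^*)-f(\psi)\le\Delta(\pi^*\mid\psi)\le k\,M(\psi).\tag{5}$$

**Proof of Theorem 1.** Fix $\phi$. Let $\psi_t$ be the observations after $t$ selections, kept constant after termination. Denote
$$a:=(1-\epsilon)/k,\qquad X_t:=f_{\rm wc}(\pi^*)-f(\psi_t)-G.$$
Call a pass *early* if $M>G/k$ at its start. Initially $M\le G$, and each pass reduces $M$ to less than $1-\epsilon$ times its previous value. Hence, there are at most $1+\epsilon^{-1}\ln k$ early passes.

Suppose that selection $t$ belongs to an early pass, and let $\delta_t$ be the corresponding quantity in that pass. Since $M$ never increases, (5) gives
$$\tau\ge(1-\epsilon)M(\psi_{t-1})\ge aX_{t-1}.$$
By (4) with $b=G$,
$$\mathbb E[X_t\mid\text{past}]\le(1-a)X_{t-1}+G\delta_t.$$
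After the early passes, (5) gives $X_{t-1}\le0$. Then $X_t\le X_{t-1}\le(1-a)X_{t-1}$, so the same inequality holds with $\delta_t:=0$.

We unroll the recursion and apply Lemma 5 to each early pass. Since $X_0\le f_{\rm wc}(\pi^*)$, we get
$$\mathbb EX_l\le e^{-al}f_{\rm wc}(\pi^*)+G\Lambda(1+\epsilon^{-1}\ln k).$$
Substituting the definition of $X_l$ completes the proof. ∎

**Proof of Theorem 2.** By (5), $r(\psi)\le kM(\psi)$. Also, $M(\psi)\le r(\psi)$. Therefore, the policy terminates exactly when $r=0$. At the start of each pass, $\eta/k\le M\le Q$, and each pass at least halves $M$. Hence, there are at most $1+\log_2(kQ/\eta)$ passes.

Fix $\phi$, and consider a pass with threshold $\tau$, conditioned on the history before it. Let $T$ be its number of selections. The residual at its start is at most $2k\tau$. This bounds the total gain of the pass, and it also lets us use (4) with $b=2k\tau$. By Lemma 5,
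$$2k\tau\ge\mathbb E\sum_{t\le T}g_t\ge\tau\,\mathbb ET-2k\tau\Lambda.$$
Thus, $\mathbb ET\le2k(1+\Lambda)$. Summing over the passes completes the proof. ∎

## 6. Using a linear program

In this section, we prove Theorem 3. The uniform distribution over candidates is replaced by weights taken from a linear relaxation of the optimal policy. The main step is an inequality that is derived from $p$, but holds on each realization separately.

For $\phi\in\Phi$ and $S\subseteq V$ with $r(\phi|_S)>0$, denote
$$\rho_{\phi,S}(v):=1-\frac{r(\phi|_{S\cup\{v\}})}{r(\phi|_S)},\qquad a_{\phi,S}(v):=\rho_{\phi,S}(v)+2d_{\phi,S}(v).$$
The next lemma says that a set that covers $\phi$ either makes true progress or contradicts the posterior.

**Lemma 6.** *If $f(\phi|_O)=Q$ and $r(\phi|_S)>0$, then $\sum_{v\in O}a_{\phi,S}(v)\ge\gamma$.*

**Proof.** Let $\psi=\phi|_S$, and omit the subscripts. Given $\psi$, a realization drawn from $p$ agrees with $\phi$ on $O$ with probability at least $1-\sum_{v\in O}d(v)$. In that case, selecting $O$ gains $r(\psi)$. In all other cases, the gain is non-negative. By (3) with $b=r(\psi)$, we have $\Delta(v\mid\psi)\le r(\psi)(\rho(v)+d(v))$.

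Apply (1) to the policy that selects $O$, and divide by $r(\psi)$. This gives
$$\gamma\Big(1-\sum_{v\in O}d(v)\Big)\le\sum_{v\in O}\big(\rho(v)+d(v)\big).$$
The claim follows since $\gamma\le1$. ∎

Let $K$ be the smallest power of two that is at least $n$. We call $k\in\{1,2,4,\dots,K\}$ a *level*. For each level, the program has variables $x^k_{\phi,v},y^k_{\phi,\phi'},u^k_\phi\in[0,1]$. For a deterministic policy, they indicate the following events:

- $x^k_{\phi,v}$: the element $v$ is among the first $k$ selections under $\phi$.
- $y^k_{\phi,\phi'}$: the realization $\phi'$ differs from $\phi$ on one of these selections.
- $u^k_\phi$: more than $k$ elements are selected under $\phi$.

For $F\subseteq\Phi^2$, $v\in V$ and $s\in Y$, let $N_F(v,s)$ be the number of pairs in $F$ in which at least one member does not have state $s$ at $v$. Given a budget $B$, the constraints are
$$\sum_vx^k_{\phi,v}\le k,\qquad y^k_{\phi,\phi}=0,\qquad u^K_\phi=0,\tag{L1}$$
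$$\sum_\phi q(\phi)\Big(1+\sum_kk\,u^k_\phi\Big)\le2B,\tag{L2}$$
$$\sum_{(\phi,\phi')\in F}y^k_{\phi,\phi'}\le k\cdot\max_vN_F(v,g(v)),\tag{L3}$$
$$\sum_vx^k_{\phi,v}\,a_{\phi',S}(v)\ge\gamma\big(1-y^k_{\phi,\phi'}-u^k_\phi\big).\tag{L4}$$
They range over all levels $k$, all $\phi,\phi'\in\Phi$, $q\in\mathcal Q$, $F\subseteq\Phi^2$ and $g:V\to Y$, and all $S$ with $r(\phi'|_S)>0$.

**Lemma 7.** *If a covering policy $\pi^*$ has $c_{\mathcal Q}(\pi^*)\le B$, then the program is feasible.*

**Proof.** First, consider the indicators of a deterministic covering policy. They clearly satisfy (L1).

For (L3), run the policy with the states given by $g$. Stop after $k$ selections, at termination, or when no realization is consistent. A pair whose members both agree with $g$ on the selected elements has $y^k_{\phi,\phi'}=0$. Any other pair is counted in $N_F(v,g(v))$ for one of the at most $k$ selected elements.

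For (L4), the right-hand side is positive only if $y^k_{\phi,\phi'}=u^k_\phi=0$. In this case, $x^k_\phi$ is the indicator of a set $O$ with $f(\phi'|_O)=f(\phi|_O)=Q$, and Lemma 6 applies.

Lastly, $1+\sum_kk\,u^k_\phi$ is the smallest power of two that is at least the cost under $\phi$. Hence, it is at most twice that cost. Averaging the indicators over the randomness of $\pi^*$ gives a point that satisfies all four families. ∎

Next, we round one level. Denote $\Gamma:=\frac{28}{\gamma}\big(1+\ln\frac{mQ}\eta\big)$.

**Lemma 8.** *Fix a point that satisfies (L1) and a level $k$, and let $\Phi_k:=\{\phi:u^k_\phi\le1/4\}$. In polynomial time, one can find either a violated constraint of type (L3) or (L4), or a deterministic policy that makes at most $\Gamma k$ selections and reaches utility $Q$ under every $\phi\in\Phi_k$.*

**Proof.** We omit the superscript $k$. The policy has three stages.

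*Stage 1: Separating pairs.* Let $F$ be the set of pairs $(\phi,\phi')\in\Phi_k^2$ with $y_{\phi,\phi'}>1/4$ whose members are both consistent with the observations so far. While $F\neq\emptyset$, let $g(v)$ be a state that minimizes $N_F(v,\cdot)$. If $\max_vN_F(v,g(v))<|F|/(4k)$, then (L3) is violated, and we report it. Otherwise, select a maximizing element. Whatever its state is, at least a $1/(4k)$ fraction of $F$ is removed. Initially $|F|\le m^2$, so this stage makes at most $8k\ln m+1$ selections.

Let $H$ be the set of realizations in $\Phi_k$ that remain consistent. If $H=\emptyset$, terminate. Otherwise, fix $\phi_0\in H$, and write $x_v:=x_{\phi_0,v}$ and $x(D):=\sum_{v\in D}x_v$. For every $\phi\in H$, the right-hand side of (L4) for the pair $(\phi_0,\phi)$ is at least $\gamma/2$.

*Stage 2: Correcting the posterior.* Construct a set $S_0$ that intersects each $D(\phi,\phi')$ with $\phi,\phi'\in\Phi$ and $x(D(\phi,\phi'))\ge\gamma/8$. Since $x(V)\le k$, some element always belongs to at least a $\gamma/(8k)$ fraction of the sets that remain to be intersected. Adding such elements repeatedly gives $|S_0|\le16k\ln(m)/\gamma+1$.

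If $S\supseteq S_0$ and $\phi'|_S=\phi|_S$, then $x(D(\phi,\phi'))<\gamma/8$. Therefore, regardless of the probabilities in $p$,
$$\sum_vx_v\,d_{\phi,S}(v)=\mathbb E_{\phi'\sim p}\big[x(D(\phi,\phi'))\ \big|\ \phi'|_S=\phi|_S\big]<\gamma/8.\tag{6}$$

*Stage 3: Covering.* Start with $S=S_0$, and denote $W(S):=\sum_{\phi\in H}r(\phi|_S)$. While $W(S)>0$, check (L4) for $(\phi_0,\phi,S)$, for each $\phi\in H$ with a positive residual. Report a violation if there is one. Otherwise, (6) gives $\sum_vx_v\,\rho_{\phi,S}(v)\ge\gamma/4$ for each such $\phi$. Multiplying by $r(\phi|_S)$ and summing, we get
$$\sum_vx_v\big(W(S)-W(S\cup\{v\})\big)\ge\frac\gamma4W(S).$$
Hence, some element reduces $W$ by at least a $\gamma/(4k)$ fraction. Add it to $S$. Initially $W\le mQ$, and a positive value of $W$ is at least $\eta$. Thus, at most $4k\ln(mQ/\eta)/\gamma+1$ elements are added. The policy selects the final set $S$.

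If the true realization is in $\Phi_k$, then it is in $H$, and so it is covered. The three stages make at most $\Gamma k$ selections in total. Each iteration of a stage uses a new element, and the decision tree of Stage 1 has at most $m$ reachable leaves. Hence, all branches can be constructed and checked in polynomial time. ∎

We use the following form of the ellipsoid method (Grötschel et al., 1988, Theorem 6.4.1). Suppose that a polyhedron is defined by rational inequalities of a known maximal bit length, and is given by a separation oracle. Then one can find a point in it, or determine that it is empty, in oracle-polynomial time.

**Proof of Theorem 3.** Scale $\mathcal Q$ so that $\max_q\sum_\phi q(\phi)=1$. The optimal value of $c_{\mathcal Q}$ is then in $[1,n]$. For $B=1,2,4,\dots$, run the ellipsoid method on the program. At each queried point, and at the returned point, first check the bounds on the variables, (L1) and (L2). Then apply Lemma 8 to every level. If a violated constraint is found, pass it to the ellipsoid method. Otherwise, stop.

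Until it stops, this procedure acts as a valid separation oracle, and it must stop at a feasible point. By Lemma 7, it therefore stops with $B\le2c_{\mathcal Q}(\pi^*)$. At that time, we have a point that satisfies (L1) and (L2), and a policy for each level.

Let $\pi$ run these policies in increasing order of level, reusing states that it has already observed, until $f=Q$. Let $k(\phi)$ be the first level with $\phi\in\Phi_k$. This level exists since $u^K_\phi=0$. Hence, $\pi$ is covering, and $c(\pi,\phi)\le2\Gamma k(\phi)$. Since $u^k_\phi>1/4$ for all $k<k(\phi)$,
$$1+\sum_kk\,u^k_\phi\ge1+\frac{k(\phi)-1}4\ge\frac{k(\phi)}4.$$
By (L2), $c_{\mathcal Q}(\pi)\le16\Gamma B\le32\Gamma\,c_{\mathcal Q}(\pi^*)$. ∎

## 7. Lower bounds

We first show that Theorems 1 and 2 fail for the exact greedy order.

**Theorem 9.** *For any $3\le k\le N$, there is an adaptive submodular instance with $n=N+k$, $m=N+1$, $Q=k^2N^2$, $\eta=1$ and $G\le3Q/k$, in which $k$ fixed elements cover every realization. On one realization, the greedy policy needs more than $N$ selections to cover, and its utility after $k$ selections is at most $Q/N$.*

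**Proof.** Let $V=O\cup\{e_1,\dots,e_N\}$ with $|O|=k$. For $i\le N+1$, the realization $\phi_i$ gives state $1$ to each $e_j$ with $j\ge i$, and state $0$ to all other elements. Let $p(\phi_i)\propto\lambda^i$ with $\lambda=1/(4N^2)$. For $\psi$ with domain $S$, let $s(\psi)$ indicate that a state $1$ was observed. Define $f=Q-r$, where
$$r(\psi):=\big(k-|S\cap O|\big)\Big(kN^2-2N^2s(\psi)-\sum_{e_j\in S}(N+1-j)\Big).$$
Both factors are non-increasing, and the second is positive. Hence, $f$ is monotone, and it equals $Q$ exactly when $O\subseteq S$. One observation gains at most $k(2N^2+N)\le3Q/k$.

The gain of an unselected element of $O$ is the second factor, which is at most $kN^2$. The gain of an unselected $e_j$ is
$$\big(k-|S\cap O|\big)\Big(2N^2(1-s(\psi))\,\mathbb P[\phi(e_j)=1\mid\psi]+N+1-j\Big).$$
While $s(\psi)=0$, the posterior is $p$ conditioned on $i$ exceeding the largest selected index. Thus, the displayed probability does not increase, and $f$ is adaptive submodular.

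Suppose that $e_1,\dots,e_t$ were selected under $\phi_{N+1}$. For $j>t$, the displayed probability is at least $1-\lambda$. Hence, the gain of $e_j$ is within $k/2$ of $k(2N^2+N+1-j)$, from below, and $e_{t+1}$ is the unique maximizer. The greedy policy therefore starts with $e_1,\dots,e_N$. Its first $k$ selections gain at most $k^2N=Q/N$. ∎

Next, we show that for near-submodular utilities, neither randomization nor a modified prior rescues approximate greedy policies.

**Theorem 10.** *For any $\gamma<1$, $\alpha\ge1$ and $N\ge2$, there is an instance with $m=N$, $n=N+1$ and $Q/\eta=O(\alpha N)$, whose adaptive submodularity ratio under $p$ is at least $\gamma$, and which can always be covered with two selections. Yet, for every prior with support $\Phi$, every covering policy $\pi$ that is $\alpha$-approximate greedy under that prior has $c_{\rm wc}(\pi)\ge N/2$.*

**Proof.** Let $V=\{z,e_1,\dots,e_N\}$. Under $\phi_i$, the state of $z$ is $i$, and the state of $e_j$ is $\mathbb 1[i=j]$. Let $Q=\lfloor\alpha N\rfloor+1$ and $\eta=1$. The utility is $Q$ once some $e_j$ is observed in state $1$. Before that, it is $1$ if $z$ was selected, and $0$ otherwise. Selecting $z$ and then $e_i$ covers $\phi_i$.

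Under any prior, until $z$ is selected or coverage is reached, some $e_j$ has a gain of at least $Q/N>\alpha$, while $z$ has a gain of $1$. Hence, $\pi$ selects only elements $e_j$ until it covers. Its average cost over a uniform $i$ is then at least $(N+1)/2$.

It remains to bound the ratio. Let $p(\phi_i)\propto\lambda^i$. By linearity, it suffices to verify (1) for deterministic policies. If $\psi$ is covered or includes $z$, then (1) holds with $\gamma=1$. Otherwise, let $i$ be the smallest consistent index, whose posterior probability is at least $1-\lambda$. Let $A$ be the set that the policy selects under $\phi_i$, and denote the right-hand side of (1) by $\Sigma$.

If $A$ contains neither $z$ nor $e_i$, then the gain of the policy is $\sum_{v\in A}\Delta(v\mid\psi)\le\Sigma/(1-\lambda)$. Otherwise, let $g\in\{1,Q\}$ be its gain under $\phi_i$. Its expected gain is at most $g+\lambda Q\le(1+\lambda Q)g$, while $\Sigma\ge(1-\lambda)^2g$. Thus, the ratio is at least $(1-\lambda)^2/(1+\lambda Q)$, which tends to $1$ as $\lambda\to0$. ∎

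This example also shows that modifying the prior can destroy near-submodularity. For $\lambda\le1/N^2$, the posterior under $p'$ is uniform once $e_1$ is observed in state $0$. The policy that selects $z$ and then $e_i$ shows that $\gamma'\le1/Q+1/(N-1)$.

Lastly, we consider the role of $m$ and of observability. The proof is in Appendix A.

**Theorem 11.** *Consider covering policies that access the utility through $\mathrm{poly}(n)$ evaluations of $f$ and $\Delta$, on adaptive submodular instances.*

*(a) With $Q/\eta=n$ and $m=2^n$, no such policy approximates the worst-case cost within $o(n/\ln^2n)$.*

*(b) Suppose that the utility $f(S,\phi)$ may depend on unobserved states. With $Q=\eta=1$ and $m\le n$, no such policy approximates the worst-case cost, or the average cost under $p$, within $o(n/\ln^2n)$.*

## 8. Conclusion

We showed that for monotone observable utilities, adaptive submodularity under one prior gives guarantees on all realizations. The number of realizations takes the place of the smallest probability. For adaptive submodular utilities, it suffices to randomize the order of selection above a threshold. For near-submodular utilities, approximate greedy policies fail, but a policy based on linear programming obtains a logarithmic factor.

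We do not know whether the product of logarithms in Theorems 1 and 2 is necessary for policies that see only the gains. It is also open whether Theorem 1 has an analogue for near-submodular utilities.

## Appendix A. Proof for Section 7

**Proof of Theorem 11.** Let $n$ be even and large, let $Y=\{0,1\}$, and let $O\subseteq V$ be a uniformly random set of size $k=\lceil\ln^2n\rceil$. In both instances, selecting $O$ covers every realization. To verify adaptive submodularity, we show that $\Delta(v\mid\psi)\ge r(\psi')$ for all $\psi\subsetneq\psi'$ and all $v$ outside the domain of $\psi$. This suffices, since $r(\psi')\ge\Delta(v\mid\psi')$.

*The instance for (a).* The states are independent, and each equals $1$ with probability $1-1/n$. For $\psi$ with domain $S$, let $r(\psi)=n-|S|$ if all observed states are $0$, $|S|<n/2$ and $O\not\subseteq S$. Otherwise, let $r(\psi)=0$. Set $Q=n$ and $\eta=1$. If $r(\psi)>0$, then
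$$\Delta(v\mid\psi)\ge(1-1/n)\,r(\psi)\ge r(\psi)-1\ge r(\psi').$$
If $r(\psi)=0$, then $r(\psi')=0$ as well.

*The instance for (b).* Fix distinct elements $w_1,\dots,w_{n/2}$. Let $\phi_0$ be the all-zero realization, and let $\phi_i$ have state $1$ only at $w_i$. Let $p(\phi_i)\propto8^{-i}$, so that $p(\phi_0)\ge7/8$. Set $f(S,\phi_i)=0$ if
$$i\ge1,\qquad O\not\subseteq S,\qquad w_i\notin S,\qquad |\{1\le j\le i:w_j\notin S\}|>|S|.$$
Otherwise, set $f(S,\phi_i)=1$. Here, $r(\psi)$ is the posterior probability that the utility is $0$.

Suppose that $r(\psi)>0$, and let $i$ be the smallest consistent index with utility $0$. Then $r(\psi)\ge p(\phi_i)$. Any additional selection gives utility $1$ to $\phi_i$, and never lowers the utility of another realization. Hence,
$$r(\psi')\le\frac87\sum_{j>i}p(\phi_j)\le\frac{r(\psi)}2.$$
This holds in particular after one more observation, so $\Delta(v\mid\psi)\ge r(\psi)/2\ge r(\psi')$.

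*The lower bound.* In both instances, let $f_0$ be the utility obtained by deleting the condition on $O$. It differs from $f$ only on sets $S\supseteq O$ with $|S|<n/2$. Run the policy with $f_0$ on the all-zero realization. This run does not depend on $O$, and its evaluations and selections involve $\mathrm{poly}(n)$ sets. A fixed set of size less than $n/2$ contains $O$ with probability at most $2^{-k}$.

Thus, with probability $1-o(1)$, the run with $f$ is the same, and no selected set of size less than $n/2$ contains $O$. In this event, as long as $|S|<n/4$, some consistent realization is uncovered, and the policy cannot terminate. Hence, for some $O$, the expected cost on the all-zero realization is $\Omega(n)$, while the optimal cost is at most $k$. In (b), this realization has probability at least $7/8$, so the bound also holds for the average cost. ∎
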